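# The Minimax Regret Against Greedy for Coverage Functions with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays $T$ sets of at most $k$ out of $n$ items and observes noisy values of an unknown monotone submodular function. Tajdini, Jain and Jamieson showed that, at polynomial horizons, the minimax regret against the robust greedy benchmark lies between $k^{1/3}n^{1/3}T^{2/3}$ and $kn^{1/3}T^{2/3}$. Their hard instances are not coverage functions, although many applications are. We show that for coverage functions the minimax regret is $\tilde\Theta(k^{2/3}n^{1/3}T^{2/3})$, for every $k$ up to a constant fraction of $n$ and every horizon from $n\,\mathrm{poly}(k)$ to $(n/k)^{\Omega(k)}$. The lower bound applies to all algorithms, so it also strengthens their lower bound for general submodular functions. The upper bound holds for all $n$, $k$ and $T$. It comes from a polynomial-time algorithm that performs all $k$ greedy steps with, up to logarithms, the number of samples that the standard method spends on one.

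## 1 INTRODUCTION

A news site has $n$ stories and room for $k$ of them. Each visitor is interested in an unobserved set $U\subseteq[n]$, drawn from an unknown distribution $\mu$, and stays if at least one displayed story lies in $U$. The expected reward of displaying $S$ is

$$f(S)=\sum_{U\subseteq[n]}\mu(U)\,\mathbf 1\{U\cap S\neq\emptyset\}.\tag{1}$$

Such an $f$ is a *coverage function*. The same formula describes a drug cocktail that must contain an agent effective against a random pathogen. After scaling, it also includes facility location and the standard models of influence spread (Kempe et al., 2003). Coverage functions are monotone and submodular, so the greedy algorithm attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). It often attains much more, which makes greedy itself a natural benchmark for a learner.

Tajdini et al. (2024) studied this benchmark through the *robust greedy regret* $R_{\rm gr}$. Over all monotone submodular functions, and for $T$ large but not exponential in $k$, they proved a lower bound of order $k^{1/3}n^{1/3}T^{2/3}$ and an upper bound of order $kn^{1/3}T^{2/3}$. They matched the upper bound for algorithms that fix the accuracy of every greedy step in advance.

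Their instances raise the value of a single chain of sets. The order-$k$ differences of a coverage function all have the same sign, and this fails for their instances unless the raise is exponentially small in $k$. There is also reason to suspect that coverage functions are much easier, since they admit $(1-1/e)$-regret $\tilde O(\sqrt{nkT})$ (Pasteris et al., 2024). We therefore ask:

> *Does competing with greedy cost $T^{2/3}$ even for coverage functions? If it does, must the learner pay separately for each of the $k$ greedy steps?*

The answers are yes and no, respectively. Our contributions are:

- A lower bound $R_{\rm gr}=\tilde\Omega(k^{2/3}n^{1/3}T^{2/3})$ for coverage functions, with no restriction on the algorithm. It holds under Gaussian noise and under the binary feedback of the example above.
- An algorithm, Cover-UCB, with $R_{\rm gr}=\tilde O(k^{2/3}n^{1/3}T^{2/3})$ on every coverage function. Nothing is assumed about the number or the sizes of the sets $U$.

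Sections 2 and 3 state the two results and sketch their proofs. The appendices contain the full proofs.

### 1.1 Problem Statement

For any $\mu\ge0$, we call (1) a coverage function of *weight* $\sum_U\mu(U)$, and we call the sets $U$ *types*. Let $\mathcal C$ be the class of coverage functions of weight at most $1$.

The learner knows $n$, $k$ and $T$. In round $t$ it plays a set $S_t$ with $|S_t|\le k$ and observes $f(S_t)$ plus fresh mean-zero $1$-sub-Gaussian noise. Two special cases are *Gaussian feedback*, with noise $\mathcal N(0,1)$, and *binary feedback*, with a Bernoulli$(f(S_t))$ reward.

Write $f(a\mid S)=f(S\cup\{a\})-f(S)$ and $M(S)=\max_{a\notin S}f(a\mid S)$. A *chain* is a sequence $\emptyset=S^{(0)}\subset\dots\subset S^{(k)}$ with $|S^{(i)}|=i$. Its *greedy errors* are

$$\epsilon_i=\max_{a\notin S^{(i-1)}}f(S^{(i-1)}\cup\{a\})-f(S^{(i)})\ge0,\qquad i=1,\dots,k.$$

The robust greedy regret of Tajdini et al. (2024) is

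$$R_{\rm gr}=\sum_{t=1}^T\big(B(f)-f(S_t)\big),\qquad B(f)=\min_{\text{chains}}\Big(f(S^{(k)})+\sum_{i=1}^k\epsilon_i\Big).$$

The benchmark $B(f)$ is at most the greedy value. It is at least $1-1/e$ times the optimum (Streeter and Golovin, 2007), so $R_{\rm gr}$ dominates the $(1-1/e)$-regret.

**Lemma 1.1.** *Every chain satisfies $f(S^{(k)})+\sum_i\epsilon_i=\sum_{i=0}^{k-1}M(S^{(i)})$.*

*Proof.* Sum the identities $M(S^{(i-1)})=\epsilon_i+f(S^{(i)})-f(S^{(i-1)})$. ∎

| Functions | Regret | Upper bound | Lower bound |
|---|---|---|---|
| Monotone submodular | $R_{\rm gr}$ | $kn^{1/3}T^{2/3}$ (Pedramfar and Aggarwal, 2023; Tajdini et al., 2024) | $k^{1/3}n^{1/3}T^{2/3}$ (Tajdini et al., 2024) |
| Coverage, binary feedback | $1-1/e$ | $\sqrt{nkT}$ (Pasteris et al., 2024) | |
| **Coverage (this paper)** | $R_{\rm gr}$ | $k^{2/3}n^{1/3}T^{2/3}$ | $k^{2/3}n^{1/3}T^{2/3}$ |

*Table 1: Bounds for unrestricted algorithms at large polynomial horizons, without logarithmic factors. The new lower bound also applies to the first row.*

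### 1.2 Related Work

**Regret against greedy.** The closest work is Tajdini et al. (2024). From it we take the benchmark, and the idea of hiding a good set of size $k$ behind clues that appear only on smaller, costly sets. Their algorithm, like those of Nie et al. (2022) and Pedramfar and Aggarwal (2023), evaluates candidates one at a time in each greedy step.

**Approximate regret.** Fourati et al. (2024) obtain $(1-1/e)$-regret $\tilde O(k^{2/3}n^{1/3}T^{2/3})$ by inspecting a random subset of the items in each step. This does not control the errors $\epsilon_i$. Wan and Zhang (2026) obtain the same rate for adversarial rewards under a matroid constraint. Pasteris et al. (2024) obtain $\sqrt T$ rates for sum-max functions, which include coverage, and Nikolaou and Terzi (2026) do so for adversarial monotone submodular rewards. None of these results bounds $R_{\rm gr}$.

**Noisy greedy.** Singla et al. (2016) and Chen et al. (2023) save samples by adapting to the gaps between marginal gains, or between gains and thresholds. Our saving does not depend on gaps.

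**Techniques.** The algorithm uses Richardson extrapolation, lazy upper bounds (Minoux, 1978) and the merging scheme of Bentley and Saxe (1980). Its potential function is in the spirit of online packing (Buchbinder and Naor, 2009). The lower bound uses the sequential coupling of Marton (1986). Coverage functions that conceal a planted set appear, in a different model, in Balkanski et al. (2017).

## 2 LOWER BOUND

**Theorem 2.1.** *There are universal constants $c,c_0,C_0>0$ with the following property. If $k\le c_0n$ and $C_0nk^{13}\le T\le(n/k)^{c_0k}$, then under either Gaussian or binary feedback,*

$$\inf_{\sf Alg}\ \sup_{f\in\mathcal C}\ \mathbb E[R_{\rm gr}]\ \ge\ c\,\frac{k^{2/3}n^{1/3}T^{2/3}}{(\log T)^{2/3}},$$

*where the infimum ranges over all randomized algorithms.*

Within this range, the theorem improves the general lower bound of Tajdini et al. (2024) whenever $\log T=o(\sqrt k)$. In the hard instances $B(f)$ equals the optimum, so noiseless greedy solves them exactly.

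**Proof Sketch.** We hide $\ell\approx k/4$ items $X=(x_1,\dots,x_\ell)$ in a large pool. A known base function makes greedy alternate between pool items and public *clock* items $y_1,y_2,\dots$. We add two small terms that depend on $X$.

The first is a *hint* of size about $\delta$, paid when the clock shows $j$ and $x_j\in S$. The clock is read by binary search, so every set shows exactly one time and tests only one hidden item. The hint fades to zero as $|S|$ approaches $k$, so observing it costs regret. A pull can test up to $k$ candidates, so each hidden item costs about $n/(k\delta^2)$. A constant fraction of $X$ therefore costs about $n/\delta^2$.

The second is a *prize*, equal to $\Delta(2^{|S\cap X|/\ell}-1)^r$ on sets of size $k$, where $r\asymp\log(1/\Delta)$. It is too flat to learn from until a constant fraction of $X$ is known. With $\delta\asymp r\Delta/k$, a chain that ignores a hint is charged at least as much greedy error as it loses in prize. The benchmark therefore includes the whole prize.

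The regret is then at least of order $\min\{\Delta T,\ nk^2/(r\Delta)^2\}$, and balancing the two terms gives the theorem.

Neither term is a coverage function, because each corresponds to a signed measure on types. However, both signed measures are dominated by one small positive measure that does not depend on $X$. Adding it restores the form (1) and reveals nothing. The logarithmic depth of binary search is what keeps this measure small. Appendix A has the details. □

## 3 UCB UPPER BOUND

Estimating $n$ marginal gains separately to accuracy $\delta$ takes about $n/\delta^2$ pulls per greedy step. One would like to add a random group of items to $S$ and estimate many gains at once. The difficulty is that items in a group cover each other's types, which biases the estimates. We remove most of the bias by extrapolation and bound the rest by amortization.

Fix an integer $\Lambda\ge 8$ and let $s_j=j^2/\Lambda^2$ for $j\in[\Lambda]$. Let $\beta$ be the distribution function of a sum of independent exponential variables with rates $s_1,\dots,s_\Lambda$. By Lemma C.2,

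$$1-\beta(x)=\sum_{j=1}^\Lambda\lambda_je^{-s_jx},\qquad|\lambda_j|\le2 .$$

For a vector of *rates* $p\in\mathbb R_{\ge0}^n$, write $p(U)=\sum_{b\in U}p_b$. Let $R_j(p)$ contain each item $b$ independently with probability $1-e^{-s_jp_b}$. Define the *hidden* and *visible* parts of a marginal gain by

$$H_a(S,p)=\sum_{U\ni a,\ U\cap S=\emptyset}\mu(U)\,\beta(p(U)),\qquad V_a(S,p)=f(a\mid S)-H_a(S,p).$$

Both lie in $[0,1]$, and $H_a$ is non-increasing in $S$ and non-decreasing in $p$. Since $R_j(p)$ misses $U$ with probability $e^{-s_jp(U)}$,

$$V_a(S,p)=\sum_{j=1}^\Lambda\lambda_j\,\mathbb E\,f\big(a\mid S\cup R_j(p)\big).\tag{2}$$

The algorithm works in epochs, each of which adds some number $K$ of items. It keeps a number $c_a\ge1$ for each item and uses the rates $p_a=K/(n\Lambda c_a)$. It also partitions the unselected items into *cohorts*. For a cohort $C$, let $p^C$ equal $p$ on $C$ and zero elsewhere. Appendix B implements two subroutines:

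- **Sweep**$(C)$ returns, for all $a\in C$ at once, an estimate $\hat V_a$ within $\delta c_a$ of $V_a(S,p^C)$.
- **Probe**$(a)$ computes estimates $\hat f,\hat H\in[0,1]$ within $\delta$ of $f(a\mid S)$ and $H_a(S,p)$. It returns $\hat f$ and $h=\hat H+2\delta$.

To *reset* $a$ means to call Probe$(a)$ and store $h_a\leftarrow h$.

---

**Algorithm 1: Cover-UCB**

Set $\Lambda=\lceil8\ln T\rceil$, $\delta=(n\Lambda^7/(kT))^{1/3}$ and $S=\emptyset$.

While $k-|S|\ge2\Lambda$, run an epoch. Set $K=\lfloor(k-|S|)/2\rfloor$ and $c_a=2^{\lceil\log_2K\rceil}$ for all $a$. Make $[n]\setminus S$ a single cohort of rank $\infty$ and reset its members. Then perform the following step $K$ times.

1. For each cohort $C$, call Sweep$(C)$ and set $u_a=\hat V_a+\delta c_a+h_a$ for $a\in C$.
2. Let $a\notin S$ maximize $u_a$. If line 3 has already probed $a$ in this step, go to line 5.
3. Let $(\hat f,h)=\text{Probe}(a)$.
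   - If $h\le h_a/2$, set $h_a\leftarrow h$ (a *refresh*).
   - Otherwise, if $h\le\delta c_a/2$, halve $c_a$ (a *doubling* of $p_a$).
   - Otherwise, go to line 5.
4. Set $u_a\leftarrow\hat f+\delta$ and return to line 2.
5. Move $a$ from its cohort to $S$.
6. Each unselected item doubled in this step leaves its cohort and forms a new cohort of rank $0$. While two cohorts have equal rank, merge them into a new cohort of the next rank. Reset all members of the new cohorts.

After the last epoch, complete $S$ to size $k$ greedily, pulling each candidate set $O(\Lambda/\delta^2)$ times to estimate it within $\delta$. Play $S$ in all remaining rounds.

---

**Theorem 3.1.** *There is a universal constant $C$ such that, for all $k\le n$, $T\ge3$ and $f\in\mathcal C$, Cover-UCB satisfies*

$$\mathbb E[R_{\rm gr}]\le C\,k^{2/3}n^{1/3}T^{2/3}(\log T)^{10/3}.$$

The algorithm does not fix the errors $\epsilon_i$ in advance. It controls their sum and lets the instance decide where they fall.

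**Proof Sketch.** Each $u_a$ is an upper confidence bound on $f(a\mid S)$. An item is selected only when the slack in its bound is $O(H_a(S,p)+\delta)$, so this quantity bounds the greedy error. Now consider

$$Z=\sum_{U\cap S=\emptyset}\mu(U)\,\beta(p(U)).$$

Selecting $a$ covers every type that contains $a$, and so lowers $Z$ by exactly $H_a(S,p)$. In other words, the types that made $a$ hard to measure disappear when $a$ is selected. A doubling raises $Z$ by at most $\delta K/n$, and there are $\tilde O(n)$ doublings. The errors of an epoch therefore sum to $\tilde O(K\delta)$.

An epoch makes $\tilde O(n)$ probes of cost $\tilde O(1/\delta^2)$ and $\tilde O(K)$ sweeps of cost $\tilde O(n/(K\delta^2))$. The regret is thus $\tilde O(n/\delta^2+k\delta T)$, and our choice of $\delta$ balances the two terms. Appendix B has the details. □

## 4 CONCLUSION

For coverage functions, the minimax regret against robust greedy is $k^{2/3}n^{1/3}T^{2/3}$ up to logarithmic factors, throughout the range of Theorem 2.1. Both bounds of Tajdini et al. (2024) can thus be improved by a factor $k^{1/3}$ on this class, and by no larger power of $k$. In particular, any lower bound that is linear in $k$ must use functions that are not coverage functions.

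This paper does not determine the exponent of $k$ for general submodular functions. It also does not determine the rate for coverage functions when $T<C_0nk^{13}$, or under matroid constraints. We have not optimized the exponent $13$, the constants or the logarithms.

## A Lower Bound Proofs

### A.1 The instances

**Parameters.** Let $\gamma=2^{-34}$ and $c_0=\gamma^2$. The hypotheses give $n\le T\le n^{c_0k}$, so $k\ge1/c_0$. Put $\ell=\lfloor k/4\rfloor$ and $\omega=2^{-1/\ell}$. Then

$$4\ell\le k\le5\ell,\qquad\frac1{2\ell}\le1-\omega\le\frac1\ell,\qquad\frac1{32}\le\omega^k\le\frac1{16}.$$

Define

$$\Delta_0=\Big(\frac{nk^2}T\Big)^{1/3},\qquad r=\Big\lceil\frac{\log_2(1/\Delta_0)}{24}\Big\rceil,\qquad\Delta=\frac{\Delta_0}{r^{2/3}},\qquad\delta=\frac{64r\Delta}\ell,$$

$$\tau=\frac1{1024\ell^2},\qquad\rho=12\delta\ell^{2.6}+64^r\Delta .$$

We have $\Delta_0\le C_0^{-1/3}k^{-11/3}$, $r^{1/3}=O(\Delta_0^{-1/55})$ and $64^r\le64\Delta_0^{-1/4}$. Therefore

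$$\rho\ell^2=O\big(\Delta_0^{54/55}k^{3.6}+\Delta_0^{3/4}k^2\big)=O(C_0^{-1/4}).$$

We fix $C_0$ large enough that

$$\Delta\le\rho\le\tau/5\qquad\text{and}\qquad1024k^3\Delta_0\le\gamma^2.\tag{3}$$

**The base function.** Fix clock items $Y=\{y_1,\dots,y_{\ell-1}\}$ and let $P=[n]\setminus Y$ be the pool. Note that $|P|-\ell\ge n/2$. Let $a_j=\frac14\omega^{j-1}(1-\omega)$ and $w_j=(a_j+a_{j+1})/2$, and set

$$b(S)=\tfrac14\big(1-\omega^{|S\cap P|}\big)+\sum_{j:\,y_j\in S}w_j .$$

The first term comes from a random type that contains each pool item independently with probability $1-\omega$. The second comes from singleton types. So $b$ is a coverage function of weight at most $1/2$.

The value $b(S)$ is the sum of the increments that $S$ *uses*, namely $a_1,\dots,a_{|S\cap P|}$ and the $w_j$ with $y_j\in S$. List all increments in decreasing order:

$$(m_1,m_2,\dots)=(a_1,w_1,a_2,w_2,\dots,w_{\ell-1},a_\ell,a_{\ell+1},\dots).$$

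For $i\le k$ we have $m_i-m_{i+1}\ge(a_k-a_{k+1})/2\ge\tau$. Every increment used by a set of size at most $k$ is at least $a_k\ge1/(256\ell)$. Call $S$ *regular* if it uses exactly $m_1,\dots,m_{|S|}$, and write $m^*=m_1+\dots+m_k$.

**The clock.** Define $\sigma(S)\in[\ell]$ by binary search. Start from the interval $[1,\ell]$. From $[i,j]$ with $i<j$, let $z=\lfloor(i+j)/2\rfloor$, and move to $[z+1,j]$ if $y_z\in S$ and to $[i,z]$ otherwise. After at most $\lceil\log_2\ell\rceil$ moves the interval is a single point, which is $\sigma(S)$. If $S\cap Y=\{y_1,\dots,y_{j-1}\}$, then $\sigma(S)=j$.

**The hint and the prize.** Let $X=(x_1,\dots,x_\ell)$ consist of distinct pool items, and put $\vartheta(s)=\omega^s(\omega^s-\omega^k)$. Define

$$\Gamma_X(S)=\vartheta(|S|)\,\mathbf 1\{x_{\sigma(S)}\in S\},\qquad\Pi_X(S)=\Big(\omega^{|S|-k}\big(2^{|S\cap X|/\ell}-1\big)\Big)^r .$$

We have $\vartheta(s)\ge\frac14(\frac14-\frac1{16})\ge\frac1{32}$ for $s\le2\ell$, and $0\le\vartheta(s)\le\min\{1,(k-s)/\ell\}$ for $s\le k$.

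Call $S$ *close* if $|S\cap X|>32\gamma\ell$. Since $2^x-1\le x$ on $[0,1]$, a set that is not close satisfies

$$\Pi_X(S)\le(1024\gamma)^r=2^{-24r}\le\Delta_0.\tag{4}$$

**Lemma A.1.** *There is a function $g\ge0$, which depends only on $|S|$ and $S\cap Y$ and not on $X$, such that $\xi_X=g+\delta\Gamma_X+\Delta\Pi_X$ is a coverage function of weight at most $\rho$ for every $X$.*

*Proof.* We use the cone $\mathcal Q$ and the relation $\preceq$ of Lemma C.1. The indicator $\mathbf 1\{\sigma(S)=j\}$ is a product, along a search path, of factors $\mathbf 1\{y\notin S\}$ and $\mathbf 1\{y\in S\}$. These satisfy

$$\mathbf 1\{y\notin S\}\preceq\mathbf 1\{y\notin S\},\qquad\mathbf 1\{y\in S\}\preceq1+\mathbf 1\{y\notin S\}.$$

Hence $\mathbf 1\{\sigma(S)=j\}\preceq q_j(S)$, where $q_j$ is the product of the corresponding right-hand sides. At $S=\emptyset$ the two branches at each node contribute factors $1$ and $2$. So $\sum_jq_j(\emptyset)\le3^{\lceil\log_2\ell\rceil}\le3\ell^{1.6}$.

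Lemma C.1(b), applied with $A=\{x_j\}$ and with $A=X$, gives

$$(1-\omega)\,\omega^{|S|}\mathbf 1\{x_j\in S\}\preceq\omega^{|S|},\qquad\omega^{\ell+|S|}\big(2^{|S\cap X|/\ell}-1\big)\preceq\omega^{|S|}.$$

Also $\omega^{|S|}-\omega^k\preceq\omega^{|S|}+1$ and $\omega^{-k-\ell}\le64$. Taking products and sums, we get $\delta\Gamma_X+\Delta\Pi_X\preceq q$, where

$$q(S)=2\ell\delta\,\omega^{|S|}\big(\omega^{|S|}+1\big)\sum_jq_j(S)+64^r\Delta\,\omega^{r|S|}.$$

This function depends only on $|S|$ and $S\cap Y$, and $q(\emptyset)\le\rho$. Put $g=q(\emptyset)-q\ge0$ and $q_X=q-\delta\Gamma_X-\Delta\Pi_X\in\mathcal Q$. Since $\Gamma_X(\emptyset)=\Pi_X(\emptyset)=0$, we have $\xi_X=q_X(\emptyset)-q_X$. This is a coverage function of weight $q(\emptyset)$. ∎

The hard instances are $f_X=b+\xi_X$. Their weight is at most $3/4$, so they belong to $\mathcal C$. Moreover $0\le\xi_X\le\rho$.

### A.2 The benchmark

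All regular $k$-sets have the same value $v$ of $b+g$. Since $\vartheta(k)=0$, such a set has $f_X(S)=v+\Delta\Pi_X(S)$, which equals $v+\Delta$ when $X\subseteq S$. In particular,

$$m^*\le v\le v+\Delta\le m^*+\rho .$$

**Lemma A.2.** $B(f_X)\ge v+\Delta$.

*Proof.* Fix a chain. By Lemma 1.1 we must bound $\sum_{i<k}M(S^{(i)})$ from below. This sum does not depend on $S^{(k)}$, so we may assume that $S^{(k)}$ is regular if $S^{(k-1)}$ is. Let $d$ be the number of irregular sets among $S^{(1)},\dots,S^{(k-1)}$.

*Case $d\ge1$.* Put $\xi_i=\xi_X(S^{(i)})$. If $S^{(i)}$ and $S^{(i+1)}$ are both regular, then

$$M(S^{(i)})\ge m_{i+1}+\xi_{i+1}-\xi_i .$$

There are at most $2d$ other indices $i$. The largest marginal gain of $b$ at $S^{(i)}$ is the largest unused increment. It is at least $m_{i+1}$, and at least $m_i\ge m_{i+1}+\tau$ if $S^{(i)}$ is irregular. So for these indices

$$M(S^{(i)})\ge m_{i+1}+\tau\,\mathbf 1\{S^{(i)}\text{ irregular}\}+\xi_{i+1}-\xi_i-2\rho .$$

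Summing over $i$ and using (3) gives $\sum_iM(S^{(i)})\ge m^*+d(\tau-4\rho)\ge m^*+\rho\ge v+\Delta$.

*Case $d=0$.* Let $z=|X\setminus S^{(k)}|$, and take any $x_j\notin S^{(k)}$. The sets $S^{(2j-2)}\cup\{x_j\}$ and $S^{(2j-1)}$ have the same size, and both meet $Y$ in $\{y_1,\dots,y_{j-1}\}$. They therefore have the same values of $b$ and $g$, and both have $\sigma=j$. The first has at least as large a prize. Its hint is at least $1/32$, while the hint of the second is $0$. Hence $\epsilon_{2j-1}\ge\delta/32=2r\Delta/\ell$, and so $\sum_i\epsilon_i\ge2rz\Delta/\ell$.

On the other hand, $2^{-x}\ge1-x$ and Bernoulli's inequality give

$$\Pi_X(S^{(k)})=(2^{1-z/\ell}-1)^r\ge1-2rz/\ell .$$

Thus $f_X(S^{(k)})+\sum_i\epsilon_i\ge v+\Delta$. ∎

**Lemma A.3.** *Every $S$ with $|S|\le k$ satisfies $B(f_X)-f_X(S)\ge\vartheta(|S|)/512\ge0$. If $S$ is not close, then also $B(f_X)-f_X(S)\ge\Delta/2$.*

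*Proof.* If $|S|<k$, the difference is at least

$$m^*-b(S)-\rho\ \ge\ \frac{k-|S|}{256\ell}-\rho\ \ge\ \frac{k-|S|}{512\ell}\ \ge\ \max\Big\{\Delta,\frac{\vartheta(|S|)}{512}\Big\}.$$

If $|S|=k$, then $\vartheta(|S|)=0$. For irregular $S$ the difference is at least $\tau-\rho\ge\Delta$. For regular $S$ it is at least $\Delta(1-\Pi_X(S))\ge0$, and by (4) this is at least $\Delta/2$ when $S$ is not close. ∎

### A.3 The cost of finding a close set

From now on $X$ is uniform over sequences of distinct pool items. Put

$$Q'=\frac{\gamma^2n}{1024k\delta^2},\qquad Q=\gamma\ell Q'.$$

**Lemma A.4.** *Suppose that a learner plays at most $T$ rounds and always satisfies $\sum_t\vartheta(|S_t|)\le Q$. Then it plays a close set with probability at most $1/2$.*

*Proof.* Replace $f_X$ by

$$\bar f_X=b+g+\delta\Gamma_X+\Delta\min\{\Pi_X,\Delta_0\}.$$

By (4), the two functions agree on sets that are not close, so the probability of ever playing a close set is unchanged. We work with $\bar f_X$ for the rest of the proof.

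Let $O$ be the learner's transcript, including its random seed. Define

$$Q_j=\sum_{t:\,\sigma(S_t)=j}\vartheta(|S_t|),$$

so that $\sum_jQ_j\le Q$. Let $O_j$ be the transcript stopped just before the round in which this running sum would exceed $Q'$.

*Step 1: one hidden item.* Fix $j$ and condition on the other hidden items $x_{-j}$. Then $x_j$ is uniform on a set of at least $n/2$ items. Let $\mathbb P_x$ be the law of the experiment when $x_j=x$, and let $\bar{\mathbb P}$ be the average of these laws. Let $\mathbb P_0$ be the law obtained when, in the formula for $\bar f_X$, we replace $x_j$ by a symbol outside $[n]$.

The mean rewards of $S$ under $\mathbb P_0$ and $\mathbb P_x$ agree unless $x\in S$. If $x\in S$, they differ by at most

$$\alpha(S)=\delta\,\vartheta(|S|)\,\mathbf 1\{\sigma(S)=j\}+\Delta\Delta_0 .$$

Both means lie between $b(S)\ge|S|/(64k)$ and $3/4$. For Bernoulli laws with means $u$ and $u'$, the KL divergence is at most $(u-u')^2/(u'(1-u'))$. So under binary feedback, one pull of a set $S\ni x$ has divergence at most $256k\,\alpha(S)^2/|S|$. The Gaussian divergence is at most $\alpha(S)^2/2$ and obeys the same bound.

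The law $\mathbb P_0$ does not depend on $x$, and a uniform $x$ lies in $S$ with probability at most $2|S|/n$. The chain rule for KL divergence, together with $\vartheta^2\le\vartheta$, gives

$$\mathbb E_x\,\mathrm{KL}\big(\mathbb P_0^{O_j}\,\|\,\mathbb P_x^{O_j}\big)\le\frac{1024k}n\big(\delta^2Q'+T\Delta^2\Delta_0^2\big)\le\gamma^2+1024k^3\Delta_0\le2\gamma^2 .$$

Here we used $\Delta\le\Delta_0$, $T\Delta_0^3=nk^2$ and (3). By the inequalities of Pinsker and Jensen, $\mathbb E_x\mathrm{TV}(\mathbb P_x^{O_j},\mathbb P_0^{O_j})\le\gamma$. By convexity and the triangle inequality, $\mathbb E_x\mathrm{TV}(\mathbb P_x^{O_j},\bar{\mathbb P}^{O_j})\le2\gamma$. Since $O=O_j$ on the event $\{Q_j\le Q'\}$,

$$\mathbb E_x\mathrm{TV}\big(\mathbb P_x^{O},\bar{\mathbb P}^{O}\big)\le2\gamma+\bar{\mathbb P}(Q_j>Q').$$

The left side is the distance between the joint law of $(x_j,O)$ and the product of its marginals. It therefore equals the expected distance between the posterior and the prior of $x_j$. That prior is within $\ell/|P|\le\gamma$ of the uniform law on $P$. Averaging over $x_{-j}$ gives

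$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_j\mid O,x_{-j}),\ \mathrm{Unif}(P)\big)\le3\gamma+\mathbb P(Q_j>Q').\tag{5}$$

*Step 2: all hidden items.* By convexity, (5) remains true with $x_{<j}$ in place of $x_{-j}$. For $j=1,\dots,\ell$, draw $x'_j$ given $(O,x_{\le j})$, with fresh randomness, from a maximal coupling of $\mathrm{Law}(x_j\mid O,x_{<j})$ and $\mathrm{Unif}(P)$.

Given $(O,x_{<j})$, the earlier draws $x'_{<j}$ are independent of $x_j$. Hence $x'_j$ is uniform on $P$ given $(O,x_{<j},x'_{<j})$. It follows that $x'_1,\dots,x'_\ell$ are independent, uniform on $P$, and independent of $O$.

At most $Q/Q'=\gamma\ell$ indices have $Q_j>Q'$. So by (5), the expected number of $j$ with $x_j\ne x'_j$ is at most $4\gamma\ell$. By Markov's inequality, this number exceeds $16\gamma\ell$ with probability at most $1/4$.

Given $O$, the number of $j$ with $x'_j\in S_t$ is binomial with mean at most $2k\ell/n$. By the Chernoff bound, it reaches $16\gamma\ell$ in some round with probability at most

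$$T\Big(\frac{2ek}{16\gamma n}\Big)^{16\gamma\ell}\le T\Big(\frac kn\Big)^{8\gamma\ell}\le\frac1T\le\frac14 .$$

The first inequality uses $k/n\le\gamma^2$. The second uses $8\gamma\ell\ge2c_0k$ and $T\le(n/k)^{c_0k}$. Outside these two events, every set played has $|S_t\cap X|\le32\gamma\ell$. ∎

### A.4 Proof of Theorem 2.1

Take any algorithm and stop it just before $\sum_t\vartheta(|S_t|)$ would exceed $Q$. By Lemma A.4, with probability at least $1/2$ the stopped algorithm plays no close set. On that event, the original algorithm either has $\sum_t\vartheta(|S_t|)>Q$ or plays $T$ sets that are not close. By Lemma A.3, no round has negative regret, and

$$\mathbb E[R_{\rm gr}]\ge\tfrac12\min\{Q/512,\ \Delta T/2\}.$$

The expectation includes the choice of $X$, so the same bound holds for some fixed $X$. Since $\Delta^3=nk^2/(r^2T)$,

$$Q=\Omega\Big(\frac n{\delta^2}\Big)=\Omega\Big(\frac{nk^2}{r^2\Delta^2}\Big)=\Omega(\Delta T).$$

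Finally, $\Delta T=(k/r)^{2/3}n^{1/3}T^{2/3}$ and $r=O(\log T)$. ∎

## B Proof of Theorem 3.1

Here $\delta$ and $\Lambda$ are as in Algorithm 1. The claimed bound is of order $\delta k\Lambda T$, and $R_{\rm gr}\le T$ always. We may therefore assume that $\delta k\Lambda\le1$. Then $n\le T$ and $\delta\ge T^{-1/3}\ge1/\Lambda!$.

Probe always returns $h\ge2\delta$, so $c_a$ is halved only when $c_a\ge4$. Thus $c_a\ge1$ and $p_a\le K/(n\Lambda)\le1/\Lambda$ throughout.

**Lemma B.1.** *Probe can be implemented with $O(\Lambda^4/\delta^2)$ pulls, and Sweep with $O(n\Lambda^6/(K\delta^2))$ pulls. With probability $1-O(1/T)$, all sets pulled during the run are feasible and all estimates have their stated accuracy.*

*Proof.* The reward of a freshly drawn random set is $O(1)$-sub-Gaussian around its mean, because $f$ takes values in $[0,1]$.

*Probe.* Estimate $f(S)$, $f(S\cup\{a\})$ and, for each $j$, the means $\mathbb Ef(S\cup R_j(p))$ and $\mathbb Ef(S\cup R_j(p)\cup\{a\})$. With $O(\Lambda^3/\delta^2)$ pulls each, an estimate is within $\delta/(6\Lambda)$ of its mean except with probability $e^{-\Lambda}$. Combine the estimates using (2) and clip the results to $[0,1]$. As $|\lambda_j|\le2$, both errors are at most $\delta/(3\Lambda)+2\delta/3\le\delta$.

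*Sweep.* For each $j$, pull $S\cup R$ for $N=\lceil C_1n\Lambda^5/(K\delta^2)\rceil$ independent copies $R$ of $R_j(p^C)$, where $C_1$ is a large constant. Fix $a\in C$. If $\delta c_a\ge1$, return $\hat V_a=0$.

Otherwise, estimate $\mathbb Ef(a\mid S\cup R)$ by the average reward of the pulls with $a\in R$, minus the average of all $N$ rewards. The probability $\pi$ that $a\in R$ is at least $s_jp_a/2$, so

$$N\pi\ge\frac{C_1\Lambda^2j^2}{2c_a\delta^2}\ge\frac{C_1\Lambda^2j^2}{2(\delta c_a)^2}.$$

Except with probability $e^{-\Lambda}$, at least $N\pi/2$ pulls have $a\in R$. Given which pulls these are, their rewards are independent with mean $\mathbb Ef(S\cup R\cup\{a\})$. So, except with probability $O(e^{-\Lambda})$, the error is

$$O\Big(\sqrt{\Lambda/(N\pi)}\Big)=O\Big(\frac{\delta c_a}{j\sqrt{C_1\Lambda}}\Big).$$

Combine the estimates using (2). Since $\sum_{j\le\Lambda}1/j=O(\sqrt\Lambda)$, the total error is at most $\delta c_a$ when $C_1$ is large.

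*Feasibility.* Throughout an epoch $k-|S|\ge K\ge\Lambda\ge8$, so a pull is feasible whenever $|R|<K$. As $\mathbb E|R|\le K/\Lambda$, we have $\mathbb P(|R|\ge K)\le(e/\Lambda)^K\le e^{-\Lambda}$. If such a set is drawn, the algorithm gives up and plays arbitrary feasible sets.

There are at most $T$ pulls and at most $T$ calls. Given the past, each call fails with probability $O(n\Lambda e^{-\Lambda})$, and so does each of the final greedy steps. The total failure probability is $O(T^2\Lambda e^{-\Lambda})=O(1/T)$. ∎

The next three lemmas hold on the event of Lemma B.1.

**Lemma B.2.** *If a step selects $a$, its greedy error is at most $6H_a(S,p)+18\delta$, where $S$ and $p$ are taken just before line 5.*

*Proof.* We first show that at line 1, $h_a\ge H_a(S,p^C)$ for every cohort $C$ and every $a\in C$. Let $(S',p')$ be the state at the probe that last set $h_a$, so that $h_a\ge H_a(S',p')$. Since then the cohort of $a$ has gained no member, because a merge would have reset $a$. Every member whose rate changed has left the cohort. Hence $p^C\le p'$ and $S\supseteq S'$, and the claim follows from the monotonicity of $H_a$.

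After line 1 we therefore have

$$f(a\mid S)\le u_a\le f(a\mid S)+2\delta c_a+h_a .$$

After line 4, the updated item satisfies $f(a\mid S)\le u_a\le f(a\mid S)+2\delta$. So every $u_a$ is an upper bound throughout the step, and the greedy error of the maximizer $a$ is at most $u_a-f(a\mid S)$.

If line 5 is reached from line 2, this is at most $2\delta$. If it is reached from line 3, then $u_a$, $c_a$ and $h_a$ have not changed since line 1, and both $h_a<2h$ and $\delta c_a<2h$. The error is then at most $6h\le6H_a(S,p)+18\delta$. ∎

**Lemma B.3.** *The greedy errors of an epoch sum to $O(\delta K\Lambda)$.*

*Proof.* Consider $Z=\sum_{U\cap S=\emptyset}\mu(U)\beta(p(U))\ge0$. At the start of the epoch $p([n])\le1$, so $Z\le1/\Lambda!\le\delta$ by Lemma C.2(b).

A doubling of $p_a$ affects only the types that contain $a$, and it happens only when $H_a(S,p)+\delta\le h\le\delta c_a/2$. By Lemma C.2(c), it raises $Z$ by at most

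$$2\Lambda p_a\Big(H_a(S,p)+\frac1{\Lambda!}\Big)\le\Lambda p_a\delta c_a=\frac{\delta K}n .$$

With $J=\lceil\log_2K\rceil=O(\Lambda)$, there are at most $nJ$ doublings. Selecting $a$ lowers $Z$ by exactly $H_a(S,p)$. So the values $H_a(S,p)$ of the selected items sum to at most $\delta+\delta KJ$. Now apply Lemma B.2. ∎

**Lemma B.4.** *An epoch uses $O(n\Lambda^7/\delta^2)$ pulls.*

*Proof.* A cohort of finite rank $i$ descends from $2^i$ doublings, so $i\le\log_2(nJ)=O(\Lambda)$. Ranks are distinct after line 6. Each step therefore makes $O(\Lambda)$ sweeps, and the sweeps of the epoch cost $O(n\Lambda^7/\delta^2)$ pulls.

Apart from the initial reset, an item is reset only if it has just been doubled or the rank of its cohort has grown. The initial cohort never merges. So there are $n+nJ\cdot O(\Lambda)=O(n\Lambda^2)$ resets.

We always have $2\delta\le h_a\le3$, and a refresh at least halves $h_a$. So each reset of an item is followed by $O(\Lambda)$ refreshes of that item, which gives $O(n\Lambda^3)$ refreshes in all.

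Every probe in line 3 causes a refresh, causes a doubling, or ends the search in that step. Hence the epoch makes $O(n\Lambda^3)$ probes, which cost $O(n\Lambda^7/\delta^2)$ pulls. ∎

There are $O(\Lambda)$ epochs, and their lengths $K$ sum to at most $k$. Fewer than $2\Lambda$ greedy steps remain afterwards. Each of them costs $O(n\Lambda/\delta^2)$ pulls and has error at most $2\delta$.

So on the event of Lemma B.1, the algorithm explores for $O(n\Lambda^8/\delta^2)$ rounds, each with regret at most $1$. If any rounds remain, it has built a chain with $\sum_i\epsilon_i=O(\delta k\Lambda)$. By the definition of $B(f)$, each remaining round then has regret $O(\delta k\Lambda)$. The failure event contributes $O(1)$ in expectation. Therefore

$$\mathbb E[R_{\rm gr}]=O\Big(\frac{n\Lambda^8}{\delta^2}+\delta k\Lambda T\Big)=O\big(k^{2/3}n^{1/3}T^{2/3}\Lambda^{10/3}\big).\qquad∎$$

## C Auxiliary Lemmas

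Let $\mathcal Q$ be the cone of functions $q(S)=\sum_U\mu(U)\mathbf 1\{U\cap S=\emptyset\}$ with $\mu\ge0$. It contains the nonnegative constants and the functions $\mathbf 1\{y\notin S\}$. If $q\in\mathcal Q$, then $q(\emptyset)-q$ is a coverage function of weight $q(\emptyset)$. Write $d\preceq q$ if both $q+d$ and $q-d$ lie in $\mathcal Q$.

**Lemma C.1.**

*(a) Suppose that $d_1\preceq q_1$ and $d_2\preceq q_2$. Then $d_1+d_2\preceq q_1+q_2$ and $d_1d_2\preceq q_1q_2$. Also $\theta d_1\preceq\theta'q_1$ whenever $|\theta|\le\theta'$.*

*(b) For $\omega\in(0,1)$ and $A\subseteq[n]$, we have $\omega^{|S|}\in\mathcal Q$ and $\omega^{|S\cup A|}-\omega^{|S|+|A|}\preceq\omega^{|S|}$.*

*Proof.* (a) The claims about sums and scalars hold because $\mathcal Q$ is a convex cone. A set misses both $U$ and $U'$ exactly when it misses $U\cup U'$, so $\mathcal Q$ is closed under products. The claim about products then follows from

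$$q_1q_2\pm d_1d_2=\tfrac12(q_1+d_1)(q_2\pm d_2)+\tfrac12(q_1-d_1)(q_2\mp d_2).$$

(b) Let $U$ contain each item independently with probability $1-\omega$. Then $\omega^{|S|}=\mathbb P(U\cap S=\emptyset)$, and

$$\omega^{|S\cup A|}-\omega^{|S|+|A|}=\mathbb E\Big[\big(\mathbf 1\{U\cap A=\emptyset\}-\omega^{|A|}\big)\mathbf 1\{U\cap S=\emptyset\}\Big].$$

The factor in parentheses lies in $[-1,1]$ and does not depend on $S$. ∎

**Lemma C.2.** *The function $\beta$ of Section 3 has the following properties for $x\ge0$.*

*(a) $1-\beta(x)=\sum_j\lambda_je^{-s_jx}$, where $\lambda_j=\prod_{i\ne j}s_i/(s_i-s_j)$ and $|\lambda_j|\le2$.*

*(b) $\beta(x)\le x^\Lambda/\Lambda!$.*

*(c) $\beta(x+y)-\beta(x)\le2\Lambda y\,(\beta(x)+1/\Lambda!)$ for $0\le y\le1/\Lambda$.*

*Proof.* (a) The Laplace transform of the sum of exponentials has the partial fraction expansion

$$\prod_j\frac{s_j}{s_j+z}=\sum_j\lambda_j\frac{s_j}{s_j+z}.$$

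So its density is $\sum_j\lambda_js_je^{-s_jx}$, and integration gives the formula. With $s_j=j^2/\Lambda^2$,

$$|\lambda_j|=\prod_{i\ne j}\frac{i^2}{|i-j|\,(i+j)}=\frac{2(\Lambda!)^2}{(\Lambda-j)!\,(\Lambda+j)!}\le2 .$$

(b) Rescaling the joint density of the exponentials gives

$$\beta(x)=x^\Lambda\int_{z\ge0,\ \sum_jz_j\le1}\ \prod_js_je^{-xs_jz_j}\,dz .$$

The integrand is at most $1$, and the simplex has volume $1/\Lambda!$.

(c) The last display shows that $\beta(x)/x^\Lambda$ is non-increasing, so $\beta'(x)\le\Lambda\beta(x)/x$. For $x\ge1$ this is at most $\Lambda\beta(x)$. For $x\le1$ it is at most $\Lambda/\Lambda!$, by (b). Hence $\psi=\beta+1/\Lambda!$ satisfies $\psi'\le\Lambda\psi$, and

$$\psi(x+y)\le e^{\Lambda y}\psi(x)\le(1+2\Lambda y)\,\psi(x).\qquad∎$$
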